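# A short proof of robust stability for suboptimal moving horizon estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schiller and Müller proved that a suboptimal moving horizon estimator is robustly exponentially stable for every horizon length and any number of solver iterations. Their estimator must do no worse than a candidate solution built from a robustly exponentially stable observer, which is restarted sufficiently far in the past. In this paper, we give a short proof of this result. It rests on one number, the observer's own error bound at the current time, which dominates every quantity in the estimation window. For globally Lipschitz systems and costs comparable to a power of the norm, two uses of the Lipschitz inequality then give stability, with no appeal to a detectability inequality. Under the original detectability and cost assumptions, we also recover the explicit condition on the restart time and the decay rate. The same argument covers discounted costs and, for additive disturbances, the observer-based candidate. For closed convex state constraints that the true and nominal systems respect, it removes the projection error from the original bound.

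## I. Introduction

Controllers and monitoring systems need the state of a plant, whereas sensors deliver only noisy outputs. Moving horizon estimation (MHE) reconstructs the state by fitting a trajectory of the model to a window of recent data. Its robust stability is well understood when this fit is globally optimal, see, e.g., [2]–[4]. However, the optimization problem is generally non-convex, and a real-time solver must be stopped early. One therefore needs guarantees that do not rely on optimality.

*Related work.* In model predictive control, it suffices to improve on a suitable feasible candidate [5]. Schiller and Müller [1], extending [6], carried this principle over to MHE. They restart an auxiliary observer $T$ steps in the past and use it to construct both the prior and a candidate solution. Their main result [1, Thm. 1] gives robust global exponential stability (RGES) for every horizon $N$, with an explicit lower bound on $T$ and an explicit decay rate. Its proof uses four lemmas and a detectability inequality. Five further theorems adapt the proof to a discounted cost, a second candidate, and constraints.

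In [7], a shorter analysis without a detectability inequality was obtained by changing the estimator. There, one optimizes over trajectories of the observer, as in [8], and the observer must have a quadratically bounded Lyapunov function. A Lyapunov treatment of the estimator of [1] is suggested, but not carried out, in [7, Rem. 5]. In [9], practical stability was shown for a gradient-based stopping rule. We are not aware of another proof for the estimator of [1].

*Contribution.* We leave the estimator of [1] unchanged and simplify its analysis. Throughout, the system is globally Lipschitz, the observer is RGES, and the cost is bounded above and below by multiples of one power of the norm. The proof rests on three observations.

1. Up to factors independent of $T$, one number $E$ bounds all observer errors and all disturbances in the window. Hence, no weighted disturbance sums have to be carried through the optimization problem.
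2. The MHE step does not have to contract. Any finite gain from $E$ to the estimation error suffices, and Lipschitz continuity provides one. Detectability is needed only to reproduce the numerical constants of [1], which are expressed in its terms.
3. Projecting an RGES observer onto a closed convex set containing the true state gives another RGES observer. Hence, constraints need no separate analysis.

Section III proves [1, Thm. 1] with all its constants, and Sections IV and V obtain the other five theorems. We use no result of [1]. We do retain its outline (bound the cost, bound the error, iterate over $T$ steps) and, for the explicit constants, its convexity step.

*Notation.* The Euclidean norm is $|\cdot|$, and $\mathbb I_{[a,b]}$ is the set of integers in $[a,b]$. Empty sums are zero.

## II. Preliminaries and setup

### A. System description

We consider the system

$$x_{t+1}=f(x_t,u_t,w_t),\qquad y_t=h(x_t,u_t,v_t),\tag{1}$$

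with state $x_t\in\mathbb X$, known input $u_t\in\mathbb U$, and unknown disturbances $w_t\in\mathbb W$, $v_t\in\mathbb V$, where $0\in\mathbb W$ and $0\in\mathbb V$. Until Section V, $\mathbb X=\mathbb R^{n_x}$. A trajectory is a solution of (1) on some time interval. Trajectories that we compare always have the same input, which we omit from the notation.

**Assumption 1.** There are $F\ge1$ and $H>0$ such that, for all admissible arguments,

$$\begin{aligned}|f(x,u,w)-f(\chi,u,\omega)|&\le F(|x-\chi|+|w-\omega|),\\ |h(x,u,v)-h(\chi,u,\nu)|&\le H(|x-\chi|+|v-\nu|).\end{aligned}$$

By induction, any two trajectories $(x,w,v,y)$ and $(\chi,\omega,\nu,\zeta)$ then satisfy

$$|x_j-\chi_j|\le F^{j-s}\Big(|x_s-\chi_s|+\sum_{k=s}^{j-1}|w_k-\omega_k|\Big),\qquad j\ge s.\tag{2}$$

**Definition 1 (RGES).** An estimator is RGES if there are $C_1,C_2,C_3>0$ and $\lambda\in(0,1)$ such that its error $e_t:=|x_t-\hat x_t|$ satisfies

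$$e_t\le C_1\lambda^te_0+\sum_{\tau=1}^t\lambda^\tau\big(C_2|w_{t-\tau}|+C_3|v_{t-\tau}|\big)\tag{3}$$

for all $t\ge0$, all trajectories, and all $\hat x_0\in\mathbb X$.

### B. Auxiliary observer

**Assumption 2.** There are maps $\Psi_k$, $k\ge0$, and constants $C_p\ge1$, $C_w,C_v>0$, $\rho\in(0,1)$ such that, for every trajectory and every $z_0\in\mathbb X$, the estimates $z_k=\Psi_k(z_0,u_0,\dots,u_{k-1},y_0,\dots,y_{k-1})$ satisfy

$$|x_k-z_k|\le C_p\rho^k|x_0-z_0|+\sum_{\tau=1}^k\rho^\tau d_{k-\tau},\qquad d_j:=C_w|w_j|+C_v|v_j|.\tag{4}$$

Fix integers $T>N\ge1$. At time $t\ge1$, we write

$$n=\min\{t,N\},\qquad m=\min\{t,T\},\qquad s=t-n.$$

The observer is restarted at time $t-m$ from the earlier MHE estimate $\hat x_{t-m}$. This produces $z_{t-m},\dots,z_t$, whose dependence on $t$ we suppress. The bound that (4) gives for $|x_t-z_t|$ is

$$E:=C_p\rho^me_{t-m}+\sum_{\tau=1}^m\rho^\tau d_{t-\tau}.\tag{5}$$

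The following lemma shows that $E$ also controls the past.

**Lemma 1.** *Let Assumption 2 hold and $c:=\max\{1,1/C_w,1/C_v\}$. For all $i\in\mathbb I_{[0,m]}$,*

$$|x_{t-i}-z_{t-i}|\le\rho^{-i}E,\tag{6a}$$

$$|x_{t-i}-z_{t-i}|+\sum_{\tau=1}^i\big(|w_{t-\tau}|+|v_{t-\tau}|\big)\le c\rho^{-i}E.\tag{6b}$$

*Proof.* Applied from $t-m$ to $t-i$, inequality (4) reads

$$|x_{t-i}-z_{t-i}|\le\rho^{-i}E-\sum_{\tau=1}^i\rho^{\tau-i}d_{t-\tau}.$$

Both claims follow, since $\rho^{\tau-i}\ge1$ and $|w_j|+|v_j|\le c\,d_j$. ∎

### C. Suboptimal estimator

Given $\theta\in(0,1]$, the cost of a trajectory $(\chi,\omega,\nu,\zeta)$ on the window $\mathbb I_{[s,t]}$ is

$$J=\theta^n\Gamma(\chi_s,z_s)+\sum_{i=1}^n\theta^i\,l(\omega_{t-i},\nu_{t-i},y_{t-i}-\zeta_{t-i}).\tag{7}$$

**Assumption 3.** There are $a>0$ and positive constants such that, for all arguments,

$$\begin{gathered}\underline c_p|\chi-z|^a\le\Gamma(\chi,z)\le\overline c_p|\chi-z|^a,\\ \underline c_w|\omega|^a+\underline c_v|\nu|^a+\underline c_y|\delta|^a\le l(\omega,\nu,\delta)\le\overline c_w|\omega|^a+\overline c_v|\nu|^a+\overline c_y|\delta|^a.\end{gathered}\tag{8}$$

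The non-discounted cost of [1] is the case $\theta=1$, $a\ge1$. Its time-discounted cost is the case $\theta<1$, $a=1$.

**Definition 2 (Suboptimal estimator).** At each $t\ge1$, let a candidate trajectory $(\tilde x,\tilde w,\tilde v,\tilde y)$ on the window be given, with cost $\tilde J$. The estimator selects any trajectory $(\chi,\omega,\nu,\zeta)$ with cost $J\le\tilde J$ and returns $\hat x_t=\chi_t$.

All theorems of [1] also impose exponential incremental input/output-to-state stability (e-IOSS) and a cost compatible with it. We collect these conditions in one assumption, which we use only to obtain better constants.

**Assumption 4.** We have $a\ge1$, and there are $\eta\in(0,\min\{\rho,\theta\}]$ and constants $1\le c_p\le\underline c_p$, $0<c_w\le\underline c_w$, $0<c_v\le\underline c_v$, $0<c_y\le\underline c_y$ such that any two trajectories satisfy, for all $k\ge0$,

$$|x_k-\chi_k|\le c_p\eta^k|x_0-\chi_0|+\sum_{i=1}^k\eta^i\big(c_w|w_{k-i}-\omega_{k-i}|+c_v|v_{k-i}-\nu_{k-i}|+c_y|y_{k-i}-\zeta_{k-i}|\big).\tag{9}$$

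The conditions $C_p\ge1$ and $c_p\ge1$ are no restriction, since the case $k=0$ of (4) and (9) forces them.

## III. Stability with the nominal candidate

In this section, the candidate is the disturbance-free trajectory that starts at the prior:

$$\tilde x_s=z_s,\qquad\tilde w=0,\qquad\tilde v=0.\tag{10}$$

We first record a standard iteration argument, cf. [1], [3].

**Lemma 2.** *Let $C_1\ge1$, $b_j\ge0$, and $\lambda:=C_1^{1/T}\rho$. If*

$$e_t\le C_1\rho^me_{t-m}+\sum_{\tau=1}^m\rho^\tau b_{t-\tau}\qquad\text{for all }t\ge1,\tag{11}$$

*then $e_t\le C_1\lambda^te_0+(\rho/\lambda)\sum_{\tau=1}^t\lambda^\tau b_{t-\tau}$ for all $t\ge0$.*

*Proof.* Since $\lambda\ge\rho$, we have $\rho^\tau\le(\rho/\lambda)\lambda^\tau$ for $\tau\ge1$. This settles $t\le T$, where $m=t$. For $t>T$, the first term in (11) is $\lambda^Te_{t-T}$. Inserting the claim for $t-T$ gives the initial term and the summands with $\tau>T$. The sum in (11) gives the remaining ones. ∎

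We can now state the main result.

**Theorem 1.** *Let Assumptions 1–3 hold and let $N\ge1$ be arbitrary. For $n\in\mathbb I_{[0,N]}$, set*

$$\sigma_n:=\overline c_y\,(Hc\rho^{-n})^a\sum_{i=1}^n\theta^iF^{a(n-i)},\tag{12}$$

*and define $K_n$ in either of the following ways.*

*(i) With $\mu:=\min\{\underline c_p,\underline c_w\}$,*

$$K_n:=F^n\Big(c\rho^{-n}+(n+1)\big(\sigma_n/(\mu\theta^n)\big)^{1/a}\Big).$$

*(ii) If Assumption 4 also holds, with $g_n:=c_p\eta^n+(c_w+c_v+c_y)\sum_{i=1}^n\eta^i$,*

$$K_n:=c_p(\eta/\rho)^n+\big(g_n^{a-1}\sigma_n\big)^{1/a}.$$

*Take any $K\ge\max_nK_n$ and set $C_1:=C_pK$. If $T>N$ is so large that $\lambda:=C_1^{1/T}\rho<1$, then the estimator with candidate (10) is RGES. It satisfies (3) with these $C_1$ and $\lambda$ and with*

$$C_2=(\rho KC_w+\eta c_w)/\lambda,\qquad C_3=(\rho KC_v+\eta c_v)/\lambda,\tag{13}$$

*where the terms containing $\eta$ are omitted in case (i).*

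*Proof. Part I (cost).* Fix $t\ge1$. Apply (2) to the true trajectory and the candidate, and then use (6b) at the start of the window. For $i\in\mathbb I_{[1,n]}$, this gives

$$|y_{t-i}-\tilde y_{t-i}|\le H\big(|x_{t-i}-\tilde x_{t-i}|+|v_{t-i}|\big)\le HF^{n-i}c\rho^{-n}E.$$

Only these fitting errors contribute to the cost of the candidate. Hence, by (8),

$$J\le\tilde J\le\sigma_nE^a.\tag{14}$$

*Part II (error).* In case (i), (8) and (14) show that each of the $n+1$ numbers $|\chi_s-z_s|,|\omega_s|,\dots,|\omega_{t-1}|$ is at most $(\sigma_n/(\mu\theta^n))^{1/a}E$. Applying (2) and (6b) once more yields

$$e_t\le F^n\Big(|x_s-z_s|+\sum_{j=s}^{t-1}|w_j|+|\chi_s-z_s|+\sum_{j=s}^{t-1}|\omega_j|\Big)\le K_nE.$$

In case (ii), we use (9) instead of (2). Let $r$ range over the numbers $|\chi_s-z_s|$, $|\omega_{t-i}|$, $|\nu_{t-i}|$, $|y_{t-i}-\zeta_{t-i}|$, with respective weights $\gamma=c_p\eta^n$, $c_w\eta^i$, $c_v\eta^i$, $c_y\eta^i$. Then $\sum\gamma=g_n$, and $\sum\gamma r^a\le J$ by Assumptions 3 and 4. Hölder's inequality gives $\sum\gamma r\le(g_n^{a-1}J)^{1/a}$. Thus, by (9), (6a), and (14),

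$$\begin{aligned}e_t&\le c_p\eta^n|x_s-z_s|+\sum\gamma r+\sum_{i=1}^n\eta^i\big(c_w|w_{t-i}|+c_v|v_{t-i}|\big)\\ &\le K_nE+\frac\eta\rho\sum_{i=1}^n\rho^i\big(c_w|w_{t-i}|+c_v|v_{t-i}|\big).\end{aligned}$$

*Part III (iteration).* Inserting (5) gives (11), with $b_j=Kd_j$ in case (i) and $b_j=Kd_j+(\eta/\rho)(c_w|w_j|+c_v|v_j|)$ in case (ii). Since $C_1\ge C_pK_0\ge1$, Lemma 2 applies and gives (3) with (13). ∎

The main theorem of [1] is the following special case.

**Corollary 1** ([1, Thm. 1]). *Let Assumptions 1–4 hold with $\theta=1$ and let $N\ge1$. With $C:=\max\{1,C_w^{-2},C_v^{-2}\}$, set*

$$\bar\sigma_n:=\overline c_y\big(HC(F/\rho)^n\big)^a\sum_{i=1}^nF^{-ai},\qquad C_1:=C_p\max_{n\in\mathbb I_{[0,N]}}\Big(c_p(\eta/\rho)^n+\big(g_n^{a-1}\bar\sigma_n\big)^{1/a}\Big).$$

*If $T>N$ and $T>-\ln C_1/\ln\rho$, then the estimator with candidate (10) satisfies (3) with this $C_1$ and with $\lambda=C_1^{1/T}\rho<1$.*

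*Proof.* Since $C=c^2$, we have $\bar\sigma_n=c^a\sigma_n\ge\sigma_n$. Hence, $K=C_1/C_p$ is admissible in Theorem 1(ii). ∎

For this $K$, the gains (13) coincide with those in the proof of [1, Thm. 1].

**Remark 1.** The numbers $K_n$ do not depend on $T$, so $\lambda<1$ holds for all sufficiently large $T$. Case (i) therefore proves RGES without (9), without a compatibility condition, and without $a\ge1$. This does not mean that undetectable systems are covered, since the existence of the observer is itself a detectability property. The point is that the proof need not use that property a second time.

## IV. Stability with the observer candidate

If the disturbance can reproduce any state sequence, the observer trajectory itself can serve as the candidate.

**Assumption 5.** We have $f(x,u,w)=f(x,u,0)+w$ and $\mathbb W=\mathbb R^{n_x}$.

Under this assumption, we choose

$$\tilde x_j=z_j,\qquad\tilde w_j=z_{j+1}-f(z_j,u_j,0),\qquad\tilde v_j=0\tag{15}$$

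on the window. In [1, Sec. IV], the observer is required to have the form $z_{j+1}=f(z_j,u_j,0)+L_j$ with $|L_j|\le\kappa|y_j-h(z_j,u_j,0)|$. In that case $\tilde w_j=L_j$, so (15) is the candidate used there. We do not need this form.

**Theorem 2.** *Let Assumptions 1–3 and 5 hold, and set $M:=1+F$. Then Theorem 1 holds for the candidate (15), with (12) replaced by*

$$\sigma_n:=c^a\big(\overline c_wM^a+\overline c_yH^a\big)\sum_{i=1}^n(\theta/\rho^a)^i.\tag{16}$$

*If the observer has the form just described, one may take $M:=\kappa H$ instead.*

*Proof.* Parts II and III above use the candidate only through (14), so it suffices to verify this inequality. Let $j=t-i$ with $i\in\mathbb I_{[1,n]}$. Since

$$\tilde w_j=(z_{j+1}-x_{j+1})+\big(f(x_j,u_j,w_j)-f(z_j,u_j,0)\big),$$

Assumption 1 and Lemma 1 give

$$|y_j-\tilde y_j|\le Hc\rho^{-i}E,\qquad|\tilde w_j|\le(1+F)c\rho^{-i}E.$$

For the special form, we also have $|\tilde w_j|\le\kappa|y_j-\tilde y_j|\le\kappa Hc\rho^{-i}E$. In both cases, (8) yields (14). ∎

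**Remark 2.** Theorems 3 and 4 of [1] do not list Lipschitz continuity of $f$ among their hypotheses, but they imply it. Indeed, (9) with $k=1$ and $v_0=\nu_0=0$, together with the Lipschitz bound on $h$, shows that $F=\max\{1,\eta(c_p+c_yH),\eta c_w\}$ is admissible.

Discounting makes the gains independent of the horizon.

**Corollary 2.** *Let Assumptions 1–5 hold with $\theta<\rho^a$, and use the candidate (15). There is a $K$, independent of $N$ and $T$, such that (3) holds with*

$$C_1=C_pK,\qquad C_2=KC_w+c_w,\qquad C_3=KC_v+c_v$$

*whenever $T>N$ and $\lambda=C_1^{1/T}\rho<1$. The suboptimal full information estimator, for which $n=m=t$, satisfies (3) with the same constants and $\lambda=\rho$.*

*Proof.* The sequences $(\eta/\rho)^n$, $g_n$, and (16) are bounded in $n$, so $K:=\sup_{n\ge0}K_n$ is finite in case (ii). The first claim follows from Theorem 2 and $\eta\le\rho\le\lambda$. For $n=m=t$, inequality (11) is already (3). ∎

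## V. State and output constraints

We now adopt the setting of [1, Sec. VI]. Let $\mathbb X\subseteq\mathbb R^{n_x}$ be closed and convex, and let $\mathbb Y$ be a set of admissible outputs. All trajectories, including the true one, are now required to have their states in $\mathbb X$ and their outputs in $\mathbb Y$. The assumptions above are imposed only for such states and trajectories. We suppose that

$$f(x,u,0)\in\mathbb X,\qquad h(x,u,0)\in\mathbb Y\qquad\text{for all }x\in\mathbb X,\ u\in\mathbb U.\tag{17}$$

The observer starts in $\mathbb X$ but may leave it. As in [1], we therefore replace $z_j$ in (7), (10), and (15) by its Euclidean projection $\mathrm p(z_j)$ onto $\mathbb X$. The projection is not fed back into the observer.

**Theorem 3.** *In this setting, Theorem 1, Theorem 2 with $M=1+F$, and Corollary 2 with $M=1+F$ hold with unchanged constants.*

*Proof.* For $x\in\mathbb X$, we have $\langle z-\mathrm p(z),x-\mathrm p(z)\rangle\le0$ by [10, Ch. III, Thm. 3.1.1], and hence $|x-\mathrm p(z)|\le|x-z|$. Thus, the maps $\mathrm p\circ\Psi_k$ satisfy Assumption 2 with the same constants. The projected prior and candidates are exactly those of Sections II–IV for this observer. The candidates are feasible by (17), and every state to which we apply Assumptions 1 and 4 lies in $\mathbb X$. The previous proofs therefore apply as written. ∎

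**Remark 3.** Theorems 5 and 6 of [1] assert (3) only with an additional nonnegative term, a discounted sum of the projection errors $|z_j-\mathrm p(z_j)|$. Theorem 3 shows that this term can be deleted. The projection inequality also appears in the proof of [1, Thm. 6], where it is used to bound $\tilde w$. Here, we apply it to the observer error.

## VI. Discussion

Table I shows how each result of [1] follows. The last column compares the constant $\bar\sigma_n$ in [1, Table I] with our $\sigma_n$. In the first three rows, the constants are thus no worse than the original ones. Theorems 5 and 6 of [1] assert only the existence of constants, and we make no numerical comparison for them.

**Table I. The results of [1] as special cases.**

| Result in [1] | Candidate | Cost | Follows from | Comparison |
|---|---|---|---|---|
| Thm. 1 | nominal | $\theta=1$ | Thm. 1(ii) | $\bar\sigma_n=c^a\sigma_n$ |
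| Thm. 2 | nominal | $\theta<1$, $a=1$ | Thm. 1(ii) | $\bar\sigma_n=c\,\sigma_n$ |
| Thms. 3, 4 | observer | either | Thm. 2 with $M=\kappa H$, Rem. 2 | $\bar\sigma_n=\sigma_n$ |
| Rem. 8, Cor. 1 | observer | $\theta<\rho$, $a=1$ | Cor. 2 | gains uniform in $N$ |
| Thms. 5, 6 | projected | either | Thm. 3 | no projection term |

The saving has a simple source. In [1], a weighted sum of past disturbances is propagated through the dynamics, raised to the power $a$, summed again over the window, and rearranged. This is redone for each cost, each candidate, and the constrained case. Here, Lemma 1 replaces that sum by $E$ at the outset. A candidate then has to satisfy only the scalar inequality (14), and the rest of the proof is common to all cases.

The two cases of Theorem 1 serve different purposes. Case (i) explains why the estimator is stable: the MHE step enlarges the observer's bound by at most a fixed factor, and a long enough observer run compensates for it. This factor can be large, because the Lipschitz constant is compounded over the window twice. Case (ii) avoids the second compounding and gives the quantitative statement of [1].

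## VII. Conclusions

We gave a short proof that the suboptimal moving horizon estimator of Schiller and Müller is RGES for every horizon length, provided that the observer is restarted sufficiently far in the past. The proof needs a globally Lipschitz system, an RGES observer, and a cost comparable to a power of the norm. Under the original detectability and compatibility conditions, it also yields the original restart threshold, decay rate, and gains of the main theorem. Discounted costs, the observer candidate for additive disturbances, and convex constraints satisfying (17) follow from the same argument, the last without a projection error term.
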